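# THE EXACT COST OF SAFEGUARDING A LEARNED STEP FOR CONTRACTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safeguard for a learned optimizer is handed a fallback point $x$ and a learned proposal $y$. We ask that its output be at most $a$ times as far from the solution as $x$, and at most $b$ times as far as $y$. Suppose the solution is the fixed point of a black-box $\gamma$-contraction of $\mathbb R^d$, with $\gamma$ known, and $N$ evaluations are allowed. For deterministic safeguards, $a,b\ge1$ and $d\ge 2N+1$, we determine exactly what is possible. An accept/reject safeguard exists if and only if $ab\ge(1+\gamma^N)/(1-\gamma^N)$. A safeguard with unrestricted output exists if and only if $ab\ge\gamma^{2N}/(1-\gamma^{2N})$. The optimal method iterates from a weighted mean of the two candidates. With one evaluation, it attains the square root of the best product obtainable from the two residual norms. The lower bounds already hold for Douglas–Rachford splitting on equality-constrained least squares. For smooth contractions in sufficiently high dimension, they persist under randomization and access to all derivatives. For smooth strongly convex minimization with condition number $\kappa$, the dimension-free deterministic cost with unrestricted output is $\Theta(\lceil\sqrt{\kappa/(ab)}\rceil)$ gradient evaluations.

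## 1 INTRODUCTION

Learning to optimize (L2O) replaces the updates of a classical algorithm with trained ones. These can be very fast on familiar data and can diverge elsewhere. The Safeguarded Krasnosel'skiĭ–Mann (SKM) method of Heaton et al. (2020) restores convergence. It accepts a learned point when its fixed point residual is small, and otherwise applies a classical operator $T$. Under a coercivity assumption, the distance from its iterates to the solution set tends to zero.

That guarantee is asymptotic, while an unrolled network stops after a few layers. One would like the safeguarded output to be about as close to the solution as the learned point when learning works, and about as close as the fallback when it fails. Neither distance can be observed. This leads to the question studied here:

> *How many evaluations of $T$ does any safeguard need in order to end up nearly as close to the solution as the better of its two candidates?*

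We answer it for contractions. Let $a$ be the factor lost against the fallback and $b$ the factor lost against the proposal. When $a,b\ge1$, only their product matters, and Table 1 gives its least value.

Table 1: Exact limits for deterministic safeguards on $\gamma$-contractions, with $a,b\ge1$. The first row assumes $d\ge2$, and the others assume $d\ge2N+1$. The last column takes $\gamma=0.999$ and $N=1$.

| Safeguard | Evaluations | Least product $ab$ | Least $a=b$ |
|---|---|---|---|
| Accept/reject from the two residual norms | $2$ | $\left(\frac{1+\gamma}{1-\gamma}\right)^2$ | $1999$ |
| Any accept/reject rule | $N$ | $\frac{1+\gamma^N}{1-\gamma^N}$ | $\approx44.7$ |
| Any output | $N$ | $\max\left\{1,\frac{\gamma^{2N}}{1-\gamma^{2N}}\right\}$ | $\approx22.3$ |

**Related Works.** Residual tests also safeguard quasi-Newton and Anderson steps (Themelis & Patrinos, 2019; Zhang et al., 2020; Garstka et al., 2022). Prémont-Schwarz et al. (2022) guard learned optimizers by comparing objective values. The closest optimality statement for safeguards is due to Jia et al. (2026), who show that certifying the residual of an accelerated proximal step takes a second evaluation per iteration. An evaluation reveals a residual exactly, so their question differs from ours.

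With a single starting point, the iteration $x\mapsto T(x)$ has the optimal worst-case distance factor $\gamma^N$ (Nemirovski & Yudin, 1983). Park & Ryu (2022) determined the optimal residual. Jang & Ryu (2026) extended both lower bounds to deterministic methods that use finitely many derivatives. For smooth strongly convex minimization, Taylor & Drori (2023) gave the method that is optimal in distance. Distance bounds of this kind correspond to $x=y$ in our setting and exclude only factors below one.

The factors $a$ and $b$ play the roles of robustness and consistency in algorithms with predictions (Lykouris & Vassilvitskii, 2018). In that literature, Srinivas & Blum (2024) combine warm starts by running them in parallel. The gap between selecting a candidate and returning a new point has an analogue in density estimation (Bousquet et al., 2019).

We use several known tools. Enclosing a fixed point in a ball is classical (Xu & Shi, 1992; Sikorski et al., 1993). Our unrestricted output is constructed by the minimax argument commonly used to prove Kirszbraun's theorem. The hard instances build on the shift operators of Park & Ryu (2022) and the tridiagonal quadratics of Nesterov (2004). The extension to stronger algorithms uses random rotations as in Carmon et al. (2020) and flattening near zero as in Jang & Ryu (2026).

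**Our Contribution.** We prove matching upper and lower bounds for the two-candidate problem, for which we know of no earlier lower bound. The lower bound uses two operators that remain indistinguishable for $N$ evaluations even though the safeguard is given a close approximation of each fixed point. The upper bound turns any method that contracts the distance to the solution into a safeguard, at no extra evaluations. As a consequence, under the assumptions of the SKM theorem alone, no deterministic method with a fixed budget has a dimension-free guarantee with finite $a$ and $b$.

**Outline.** Section 2 sets up the problem. Section 3 gives the optimal safeguard and the main theorems, and Section 4 applies them to whole runs. Section 5 treats two classes of convex problems. Sections 6 and 7 contain discussion and conclusions. The longer proofs are in the Appendix.

## 2 FIXED POINT SETTING

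We work in $\mathbb R^d$ with the Euclidean norm. Fix $\gamma\in(0,1)$. A map $T$ is a *$\gamma$-contraction* if $\|Tv-Tw\|\le\gamma\|v-w\|$ for all $v,w$. It has a unique fixed point $x^\star$, and the residual $S:=\mathrm{Id}-T$ satisfies

$$(1-\gamma)\|v-x^\star\|\le\|S(v)\|\le(1+\gamma)\|v-x^\star\|.\tag{1}$$

Such a $T$ is $\frac{1+\gamma}2$-averaged, and $S$ is coercive by (1). Hence $T$ meets the assumptions of the SKM convergence theorem. Write $\Gamma:=(1+\gamma)/(1-\gamma)$.

**Definition 2.1.** Let $N\ge1$. An *$N$-query safeguard* receives $x,y\in\mathbb R^d$, evaluates $T$ at no more than $N$ adaptively chosen points, and returns a point $\hat x$. It may depend on $\gamma$, and it is deterministic unless stated otherwise. It is *selective* if always $\hat x\in\{x,y\}$. It is *$(a,b)$-safe* if

$$\|\hat x-x^\star\|\le r(x^\star),\qquad\text{where } r(z):=\min\{a\|x-z\|,\ b\|y-z\|\},\tag{2}$$

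for all $x,y$ and all $\gamma$-contractions $T$.

Taking $x=y\ne x^\star$ shows that a selective safeguard requires $a,b\ge1$. Our baseline is the comparison of residuals.

**Proposition 2.1.** *Let $d\ge2$ and $a,b\ge1$. There is an $(a,b)$-safe selective safeguard whose decision depends only on $\|S(x)\|$ and $\|S(y)\|$ if and only if $ab\ge\Gamma^2$.*

*Example* 2.1. Let $T=\mathrm{diag}(\gamma,-\gamma)$, $x=(0,1)$ and $y=((1-\delta)\Gamma,0)$, with $\delta\in(0,1)$. Then $\|S(y)\|=(1-\delta)\|S(x)\|$. So SKM with margin $\delta$ and initial reference value $\|S(x)\|$ accepts $y$. This multiplies the error by $(1-\delta)\Gamma$. $\triangle$

## 3 WEIGHTED MEAN SAFEGUARD

Method 1 spends all its evaluations on one trajectory that starts between the candidates.

---

**Method 1** Weighted Mean Safeguard

1: $p=(ax+by)/(a+b)$

2: $u=T^N(p)$ and $q=\gamma^N$

3: Define $\sigma(v)=\|v-u\|^2-q^2\|v-p\|^2$ and $Z=\{v:\sigma(v)\le0\}$

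4: **Selective output:** return $y$ if $b\,\sigma(y)\le a\,\sigma(x)$, and $x$ otherwise

5: **Unrestricted output:** return the minimizer of $F(v)=\max_{z\in Z}\left(\|z-v\|^2-r(z)^2\right)$

---

Lines 4 and 5 are alternatives. The set $Z$ is a closed ball, possibly of radius zero, that contains $x^\star$. The function $F$ is strongly convex. By symmetry its minimizer lies in the affine hull of $x,y,u$, so Line 5 is a convex problem in at most two variables.

The analysis uses only one property of Line 2.

**Lemma 3.1.** *Let $a,b\ge1$ and $q\in(0,1)$. Replace Line 2 by any procedure that returns $u$ with $\|u-x^\star\|\le q\|p-x^\star\|$.*

*(i) If $ab\ge(1+q)/(1-q)$, the selective output satisfies (2).*

*(ii) If $ab\ge q^2/(1-q^2)$, the unrestricted output satisfies (2).*

*Remark* 3.1. When $a=b$, the point $p$ is the midpoint and Line 4 accepts $y$ exactly when
$$\langle T^N(p)-p,\ y-x\rangle\ge0.$$
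This test does not require knowledge of $\gamma$.

Our main result is that no other use of $N$ evaluations does better.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, $N\ge1$ and $d\ge2N+1$.*

*(i) For $a,b\ge1$, an $(a,b)$-safe selective $N$-query safeguard exists if and only if*
$$ab\ge\frac{1+\gamma^N}{1-\gamma^N}.\tag{3}$$

*(ii) For $a,b\ge1$, an $(a,b)$-safe $N$-query safeguard exists if and only if*
$$ab\ge\frac{\gamma^{2N}}{1-\gamma^{2N}}.\tag{4}$$

*(iii) For arbitrary $a,b>0$, both (4) and $\min\{a,b\}\ge\gamma^N$ are necessary.*

*Method 1 attains (3) and (4) in every dimension. The necessary conditions hold even if $T$ is promised to have the form $T(v)=z+\gamma Q(v-z)$ with $Q$ orthogonal.*

Thus, for $a,b\ge1$, the least number of evaluations that suffices in all dimensions is
$$\left\lceil\frac{\ln(1+1/(ab))}{2\ln(1/\gamma)}\right\rceil .$$
In particular, a safeguard can match the better candidate with no loss exactly when $\gamma^{2N}\le1/2$. For $\gamma=0.999$ this takes $347$ evaluations.

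*Example* 3.1. The following pair on $\mathbb R^{N+1}$ illustrates the lower bound when $a=b$:
$$T_\pm(v_0,\dots,v_N)=\left(\gamma^2v_0\pm\gamma\sqrt{1-\gamma^2}\,v_N,\ 1,\ \gamma v_1,\ \dots,\ \gamma v_{N-1}\right).$$
The fixed points are $(\pm s,1,\gamma,\dots,\gamma^{N-1})$, where $s=\gamma^N/\sqrt{1-\gamma^2}$. Take the candidates $(\pm s,0,\dots,0)$. Each evaluation uncovers one more coordinate, and the sign shows only when $v_N$ is probed. An output that ignores the sign is at distance at least $s$ from one fixed point. This is $\gamma^N/\sqrt{1-\gamma^{2N}}$ times the error of the corresponding candidate. $\triangle$

Randomization and derivatives do not move the thresholds.

**Theorem 3.2.** *Fix $\gamma,N,a,b$ that violate a necessary condition of Theorem 3.1, and let $\varepsilon>0$. The following holds for all sufficiently large $d$. Consider any randomized $N$-query safeguard that receives the value and all derivatives of $T$ at each query, and assume it is selective if only (3) is violated. Then there are $x,y$ and a $C^\infty$ $\gamma$-contraction $T$ for which (2) holds with probability at most $1/2+\varepsilon$.*

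## 4 AN ITERATIVE VIEW

Method 1 can replace the residual test in SKM. At iteration $k$, let $y^k$ be the learned proposal. Let $x^{k+1}$ be the output of Method 1 on the pair $(T(x^k),y^k)$, with $a=1$. Take $b=(1+\gamma^N)/(1-\gamma^N)$ for the selective output, or $b=\max\{1,\gamma^{2N}/(1-\gamma^{2N})\}$ for the unrestricted one. Then
$$\|x^{k+1}-x^\star\|\le\min\{\gamma\|x^k-x^\star\|,\ b\|y^k-x^\star\|\},$$
and induction gives the following.

**Corollary 4.1.** *For every $\gamma$-contraction and every sequence of proposals, this iteration uses $N+1$ evaluations per step and satisfies*
$$\|x^{k+1}-x^\star\|\le\min\left\{\gamma^k\|x^1-x^\star\|,\ b\min_{j\le k}\gamma^{k-j}\|y^j-x^\star\|\right\}.$$

With $N=1$, a step costs two evaluations, as an SKM step does in the worst case. The selective version then keeps the full fallback rate with $b=\Gamma$. A residual comparison with $a=1$ needs $b=\Gamma^2$.

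The lower bound also applies to entire runs. Consider any method that starts at $x$, evaluates $T$ at most $N$ times in total, and calls a learned operator as often as it likes. If that operator is constant with value $y$, the method is an $N$-query safeguard. Letting $\gamma$ approach one in Theorem 3.1(iii) yields the next statement.

**Corollary 4.2.** *Fix $N\ge1$, $a,b>0$, and a deterministic method of this kind on $\mathbb R^d$ with $d\ge2N+1$. Its output violates (2) for some starting point, some constant learned operator, and some affine averaged $T$ with a unique fixed point and coercive residual.*

Plain iteration never increases the distance to $x^\star$. The conclusion therefore persists if $x$ in (2) is replaced by any fallback iterate $T^k(x)$.

## 5 CONVEX OPTIMIZATION EXAMPLES

In this section $f$ is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu>1$.

### 5.1 DOUGLAS–RACHFORD SPLITTING

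Consider minimizing $f+g$, where $g$ is closed, convex and proper. Write $R_h:=2\,\mathrm{prox}_h-\mathrm{Id}$. The map $R_g$ is nonexpansive. Giselsson & Boyd (2017) show that $R_{\alpha f}$ has Lipschitz constant at most $\max\{\frac{\alpha L-1}{\alpha L+1},\frac{1-\alpha\mu}{1+\alpha\mu}\}$. With $\alpha=1/\sqrt{\mu L}$, the Peaceman–Rachford operator $T=R_{\alpha f}\circ R_{\alpha g}$ is therefore a contraction with
$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{5}$$
The Douglas–Rachford operator $(\mathrm{Id}+T)/2$ has the same fixed point, and evaluating it is equivalent to evaluating $T$.

**Corollary 5.1.** *Suppose a safeguard accesses these problems only through the Peaceman–Rachford or Douglas–Rachford operator with step $1/\sqrt{\mu L}$, and errors are distances to its fixed point. Then parts (i)–(iii) of Theorem 3.1 hold with $\gamma$ as in (5). The necessary conditions hold even when $f$ is quadratic and $g$ is the indicator of an affine subspace.*

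### 5.2 GRADIENT METHODS

Now let $x^\star$ minimize $f$, and let each query return $f$ and $\nabla f$. Safety means that (2) holds for all $x,y$ and all $f$ with the given $\mu$ and $L$.

**Theorem 5.1.** *Let $a,b\ge1$.*

*(i) In every dimension there is an $(a,b)$-safe safeguard that uses $\lceil\sqrt{\kappa/(ab)}\rceil$ gradients. If $ab\ge2$, there is a selective one that uses $\lceil4\sqrt{\kappa/(ab)}\rceil$ gradients.*

*(ii) If $d\ge2N+1$, every deterministic $N$-query safeguard that is $(a,b)$-safe on the quadratics in this class has*
$$N\ge\frac1{12}\sqrt{\frac{\kappa-1}{ab}}.$$

## 6 DISCUSSION

Table 1 separates two sources of loss. Comparing residual norms costs a product $\Gamma^2$, and a single well-placed evaluation reduces this to $\Gamma$. The remaining loss is unavoidable for a black-box safeguard. When $N(1-\gamma)$ is small, the thresholds (3) and (4) are about $2/(N(1-\gamma))$ and $1/(2N(1-\gamma))$. Constant factors thus require on the order of $1/(1-\gamma)$ evaluations, the same order as halving the error by plain iteration.

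Three cases are not settled exactly. The first is unrestricted output with $a<1$ and, say, $a\le b$. One may run Method 1 with factors $(1,b/a)$ and then apply $T$ another $\lceil\ln(1/a)/\ln(1/\gamma)\rceil$ times. By Theorem 3.1(iii), this is optimal up to an additive $\lceil\ln(1+a/b)/(2\ln(1/\gamma))\rceil$ evaluations. The second is the constant in Theorem 5.1. The third is dimension below $2N+1$, where cutting-plane methods may help.

All the bounds are worst-case statements about distance. They do not preclude good behavior on a training distribution, or safeguards that use the problem data directly.

## 7 CONCLUSION

For black-box contractions in high dimension and factors $a,b\ge1$, the trade-off between following a learned proposal and protecting the fallback is an exact hyperbola. Iterating from a weighted mean attains it, and splitting methods on constrained least squares show that it cannot be improved. This determines how far the asymptotic SKM guarantee can be strengthened, on this class, into a finite-budget comparison with both candidates.

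## A APPENDIX

We first analyze the two tests, then prove the lower bounds, and finally treat the convex examples.

### A.1 PROOFS FOR THE TWO TESTS

In this subsection, $X:=\|x-x^\star\|$ and $Y:=\|y-x^\star\|$.

*Proof of Proposition 2.1.* Suppose $ab\ge\Gamma^2$, and accept $y$ exactly when $\Gamma\|S(y)\|\le a\|S(x)\|$. By (1), acceptance implies $Y\le aX$, and rejection implies $X\le\Gamma^2Y/a\le bY$. Since $a,b\ge1$, (2) follows in both cases.

Suppose $ab<\Gamma^2$. Choose $t\in(a/\Gamma,\Gamma/b)$ and let $T=\mathrm{diag}(\gamma,-\gamma,0,\dots,0)$. The two inputs
$$(x,y)=\left(\frac{e_2}{1+\gamma},\frac{te_1}{1-\gamma}\right)\quad\text{and}\quad(x,y)=\left(\frac{e_1}{1-\gamma},\frac{te_2}{1+\gamma}\right)$$
both have residual norms $(1,t)$. The first has $Y/X=t\Gamma>a$, so $y$ must be rejected. The second has $X/Y=\Gamma/t>b$, so $y$ must be accepted. $\square$

*Proof of Lemma 3.1(i).* The claim is trivial if $x=y$. Otherwise, translate and rescale so that
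$$p=0,\qquad x=-\sqrt{b/a}\;e,\qquad y=\sqrt{a/b}\;e,\qquad\|e\|=1.$$
This changes neither the test nor (2). Put $\theta=1-q^2$ and $z=x^\star$. Then $\sigma(v)=\theta\|v\|^2-2\langle u,v\rangle+\|u\|^2$ and $\sigma(z)\le0$.

We pass to the sphere by stereographic projection. Define three vectors in $\mathbb R^{d+1}$:
$$\pi=\frac{(2z,\ \|z\|^2-1)}{\|z\|^2+1},\qquad\nu=\frac{(2\sqrt{ab}\,e,\ a-b)}{a+b},\qquad n=(2u,\ \|u\|^2-\theta).$$
Both $\pi$ and $\nu$ are unit vectors, and $n\ne0$. Expanding, and using $aX^2+bY^2=(a+b)(1+\|z\|^2)$, gives
$$\langle\pi,\nu\rangle=\frac{aX^2-bY^2}{aX^2+bY^2},\qquad\langle n,\nu\rangle=\frac{a\sigma(x)-b\sigma(y)}{a+b},\tag{6}$$
$$\langle n,\pi\rangle=\|u\|^2+\theta-\frac{2\sigma(z)}{1+\|z\|^2}\ge\|u\|^2+\theta.$$
Since $4\theta\|u\|^2\le(\|u\|^2+\theta)^2$, we also have
$$\|n\|^2=(\|u\|^2+\theta)^2+4q^2\|u\|^2\le(\|u\|^2+\theta)^2/\theta.$$
So the component of $\pi$ along $n/\|n\|$ is at least $\sqrt\theta$, and its orthogonal component has norm at most $q$.

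If $y$ is accepted, then $\langle n,\nu\rangle\ge0$, and hence $\langle\pi,\nu\rangle\ge-q$. By (6),
$$bY^2\le\frac{1+q}{1-q}\,aX^2\le a^2bX^2,$$
so $Y\le aX$. If $y$ is rejected, then $\langle n,\nu\rangle<0$ and $\langle\pi,\nu\rangle\le q$. This gives $X\le bY$ in the same way. Since $a,b\ge1$, (2) holds in both cases. $\square$

*Proof of Lemma 3.1(ii).* We bound the distance between two points of $Z$ (Step 1) and deduce that $\min F\le0$ (Step 2).

**Step 1:** We claim that all $z_1,z_2\in Z$ satisfy
$$\|z_1-z_2\|\le a\|z_1-x\|+b\|z_2-y\|.\tag{7}$$
Call the left side $D$ and the right side $R$, and put $d_j=\|z_j-p\|$. The triangle inequality through $u$ gives $D\le q(d_1+d_2)$. By Cauchy–Schwarz and direct expansion,
$$ab(d_1+d_2)^2\le(a+b)(ad_1^2+bd_2^2)=abD^2+\|a(z_1-p)+b(z_2-p)\|^2.$$
By the choice of $p$, the last vector equals $a(z_1-x)+b(z_2-y)$, so its norm is at most $R$. Therefore $(1-q^2)D^2\le q^2R^2/(ab)$. The hypothesis on $ab$ now gives (7).

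**Step 2:** Let $\hat x$ minimize $F$. Since $Z$ is compact, $\partial F(\hat x)$ is the convex hull of the vectors $2(\hat x-z)$, where $z$ ranges over the points attaining the maximum. Hence $\hat x$ is the mean of a finitely supported probability distribution on those points, and
$$F(\hat x)=\mathbb E\left[\|z-\hat x\|^2-r(z)^2\right].$$

Split the support into two groups, with $r(z)=a\|z-x\|$ on the first and $r(z)=b\|z-y\|$ on the second. Let group $j$ have probability $w_j$, conditional mean $m_j$, and conditional variance $V_j=\mathbb E[\|z-m_j\|^2\mid\text{group }j]$. By convexity, $m_j\in Z$. For an empty group, take $V_j=0$ and any $m_j\in Z$.

Put $A=a\|m_1-x\|$ and $B=b\|m_2-y\|$. The variance decomposition gives
$$F(\hat x)=w_1(1-a^2)V_1+w_2(1-b^2)V_2+w_1w_2\|m_1-m_2\|^2-w_1A^2-w_2B^2.$$
The first two terms are nonpositive because $a,b\ge1$. By (7), the rest is at most
$$w_1w_2(A+B)^2-w_1A^2-w_2B^2=-(w_1A-w_2B)^2\le0.$$
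Thus $\|z-\hat x\|\le r(z)$ for every $z\in Z$, and in particular for $z=x^\star$. $\square$

### A.2 PROOFS OF THE LOWER BOUNDS

Put $q=\gamma^N$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $E_k=\mathrm{span}\{e_0,\dots,e_k\}$. Set
$$c=\sqrt{\frac{1-\gamma^2}{1-q^2}},\qquad\xi=c\sum_{k=1}^N\gamma^{k-1}e_k.$$
Then $\|\xi\|=1$, so $s+ih\mapsto se_0+h\xi$ is an isometric embedding of $\mathbb C$.

**Lemma A.1.** *For $j=1,2$, let $\zeta_j=s_j+ih_j$ with $h_j>0$. Suppose*
$$|\zeta_1-\zeta_2|=q\,|\zeta_1-\overline{\zeta_2}|.\tag{8}$$
*Then there are affine maps $T_1,T_2$ of $\mathbb R^{N+1}$ with the following properties.*

*(a) The linear part of $T_j$ is $\gamma$ times an orthogonal matrix.*

*(b) $T_j$ fixes $z_j:=s_je_0+h_j\xi$.*

*(c) If $1\le k\le N$ and $v\in E_{k-1}$, then $T_1v=T_2v\in E_k$.*

*Proof.* Define
$$\ell_1(v)=v_0-iv_N,\qquad\ell_2(v)=v_0+iv_N,\qquad w_j=s_j+ich_j.$$
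The number $\lambda:=\ell_2(z_2)-\ell_1(z_1)=s_2-s_1+ic\gamma^{N-1}(h_1+h_2)$ is nonzero. Using $1-\gamma^2=c^2(1-q^2)$, we find
$$|w_2-w_1|^2-\gamma^2|\lambda|^2=c^2\left(|\zeta_1-\zeta_2|^2-q^2|\zeta_1-\overline{\zeta_2}|^2\right)=0.$$
So $\omega:=(w_2-w_1)/\lambda$ has modulus $\gamma$. Define $T_j$ by
$$(T_jv)_0+i(T_jv)_1=w_1+\omega\big(\ell_j(v)-\ell_1(z_1)\big),\qquad(T_jv)_{k+1}=\gamma v_k\quad(1\le k<N).$$

The linear part sends $v$ to a vector of squared norm $\gamma^2(v_0^2+v_N^2)+\gamma^2\sum_{k=1}^{N-1}v_k^2$, which proves (a). At $v=z_j$, the first formula gives $w_j=(z_j)_0+i(z_j)_1$, and the second gives $(z_j)_{k+1}$. This proves (b). If $v\in E_{k-1}$, then $v_N=0$, so $\ell_1(v)=\ell_2(v)$. The coordinates of $T_jv$ beyond index $k$ vanish, which proves (c). $\square$

*Proof of Theorem 3.1.* Sufficiency follows from Lemma 3.1, since $\|T^N(p)-x^\star\|\le q\|p-x^\star\|$. For necessity, we choose two instances that have no common valid output (Step 1). We then make them indistinguishable (Step 2).

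**Step 1:** In each case we specify $\zeta_1,\zeta_2$ satisfying (8), and candidates $x,y\in E_0$.

*The safeguard is selective and (3) fails.* Choose $A>a$ and $B>b$ with $AB=(1+q)/(1-q)$. Set
$$\zeta_1=\frac1{1-iA},\qquad\zeta_2=\frac B{B-i},\qquad x=0,\qquad y=e_0.$$
Both imaginary parts are positive, and
$$\zeta_1-\zeta_2=\frac{i(AB-1)}{(1-iA)(B-i)},\qquad\zeta_1-\overline{\zeta_2}=\frac{i(AB+1)}{(1-iA)(B+i)}.$$
Since $(AB-1)/(AB+1)=q$, condition (8) holds. Also $|1-\zeta_1|=A|\zeta_1|$ and $|\zeta_2|=B|1-\zeta_2|$. Hence
$$\|y-z_1\|>r(z_1)\qquad\text{and}\qquad\|x-z_2\|>r(z_2).\tag{9}$$
Neither candidate satisfies (2) for both fixed points.

*We have $\min\{a,b\}<q$.* Set $\zeta_1=i(1+q)$, $\zeta_2=i(1-q)$ and $x=y=0$. Then (8) holds, $\|z_1-z_2\|=2q$, and $r(z_1)+r(z_2)=2\min\{a,b\}$. Hence
$$\|z_1-z_2\|>r(z_1)+r(z_2).\tag{10}$$
By the triangle inequality, no point satisfies (2) for both fixed points.

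*We have $\min\{a,b\}\ge q$ and (4) fails.* Put $\rho=q^2/(1-q^2)$, so that $ab<\rho$. Then
$$\frac{(a-b)^2}{ab}\le\frac{\max\{a,b\}}{\min\{a,b\}}-1\le\frac{ab}{q^2}-1<\rho.$$
So $s:=\sqrt{4ab\rho-(a-b)^2}$ is real. Set $\zeta_1=ib$, $\zeta_2=s+ia$, $x=0$ and $y=se_0$. We have $|\zeta_1-\zeta_2|^2=4ab\rho$ and $|\zeta_1-\overline{\zeta_2}|^2=4ab(1+\rho)$, which gives (8). Inequality (10) holds again, because
$$r(z_1)+r(z_2)\le2ab<2\sqrt{ab\rho}=\|z_1-z_2\|.$$

**Step 2:** Take $T_1,T_2$ from Lemma A.1. For a $d\times(N+1)$ matrix $U$ with orthonormal columns $\varphi_0,\dots,\varphi_N$, define
$$T_j^U(v)=UT_j(U^\top v)+\gamma(v-UU^\top v).$$
Its linear part is $\gamma$ times an orthogonal matrix, and it fixes $Uz_j$.

Fix $\varphi_0$ and give the safeguard the candidates $Ux,Uy$, which depend only on $\varphi_0$. We may assume that it makes exactly $N$ queries. When it makes its $k$th query $p_k$, choose a unit vector $\varphi_k$ orthogonal to $\varphi_0,\dots,\varphi_{k-1}$ and to $p_1,\dots,p_k$. This is possible because $2k<d$.

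Every later column will also be orthogonal to $p_k$. So $U^\top p_k\in E_{k-1}$, and both $U^\top p_k$ and $UU^\top p_k$ are already determined. By property (c), $T_1^U(p_k)=T_2^U(p_k)$, and this vector involves only $p_k$ and $\varphi_0,\dots,\varphi_k$. Return it as the answer.

The completed transcript is consistent with both $T_1^U$ and $T_2^U$, so the safeguard returns the same point for both. Since $U$ preserves distances, (9) or (10) shows that (2) fails for one of them. $\square$

*Proof of Theorem 3.2.* Take $T_j,z_j,x,y$ from Step 1 above. We smooth the operators (Step 1) and then rotate them at random (Step 2).

**Step 1:** For $\eta>0$, let $\psi:\mathbb R\to\mathbb R$ be smooth and 1-Lipschitz, with $\psi=0$ on $[-\eta,\eta]$ and $|\psi(t)-t|\le2\eta$ for all $t$. Let $\Psi$ apply $\psi$ to each coordinate. In any dimension, let
$$P(v)=\frac v{\sqrt{1+\eta^2\|v\|^2}}.$$
This map is smooth and nonexpansive, and $\|P(v)\|\le1/\eta$. Hence
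$$\widetilde T_j^U(v):=UT_j\big(\Psi(U^\top P(v))\big)$$
is a $C^\infty$ $\gamma$-contraction.

Because $P(Uv)=UP(v)$, its fixed point is $U\tilde z_j$, where $\tilde z_j$ is the fixed point of $T_j\circ\Psi\circ P$ on $\mathbb R^{N+1}$. By (1),
$$\|\tilde z_j-z_j\|\le\frac\gamma{1-\gamma}\|\Psi(P(z_j))-z_j\|,$$
which tends to zero with $\eta$. Fix $\eta$ so small that the strict inequalities (9) or (10) hold for $\tilde z_1,\tilde z_2$. This choice does not depend on $d$ or $U$.

**Step 2:** Fix $\varphi_0$, and let $\varphi_1,\dots,\varphi_N$ be a uniformly random orthonormal frame in $\varphi_0^\perp$. Simulate the safeguard on the candidates $Ux,Uy$. Answer its $k$th query $p_k$ with the value and derivatives at $p_k$ of
$$G_k(v)=UT_1\Big(\sum_{l<k}\psi\big(\langle P(v),\varphi_l\rangle\big)e_l\Big).$$
By property (c), $G_k$ depends only on $\varphi_0,\dots,\varphi_k$. Thus $p_k$ is a function of the safeguard's random seed and $\varphi_0,\dots,\varphi_{k-1}$.

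Conditionally on these, each $\varphi_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Markov's inequality applied to the square gives
$$\Pr\big[\,|\langle P(p_k),\varphi_l\rangle|\ge\eta\,\big]\le\frac1{\eta^4(d-N)}.$$
Outside an event of probability at most $\beta:=N^2/(\eta^4(d-N))$, all these inner products, for $1\le k\le l\le N$, are smaller than $\eta$ in absolute value.

In that case, both $\widetilde T_1^U$ and $\widetilde T_2^U$ equal $G_k$ in a neighborhood of $p_k$, for every $k$. By induction on $k$, both true runs coincide with the simulation. They return the same point, so at most one of them succeeds.

The two success probabilities, averaged over $U$, therefore sum to at most $1+\beta$. For some $U$ and $j$, the success probability is at most $(1+\beta)/2$. It remains to take $d$ so large that $\beta\le2\varepsilon$. $\square$

### A.3 PROOFS FOR THE CONVEX EXAMPLES

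*Proof of Corollary 5.1.* Sufficiency follows from (5) and Lemma 3.1. For necessity, it is enough to realize each map $T(v)=z+\gamma Q(v-z)$, with $Q$ orthogonal, as a Peaceman–Rachford operator in the stated class.

Every plane rotation is a product of two reflections. The real normal form of $Q$ therefore gives $Q=J_1J_2$ with $J_1,J_2$ symmetric and orthogonal. Set
$$H=(I-\gamma J_1)(I+\gamma J_1)^{-1},\qquad f(v)=\frac1{2\alpha}\langle v-z,H(v-z)\rangle,$$
and let $g$ be the indicator of $z+\ker(J_2-I)$. The eigenvalues of $H$ lie in $\{\kappa^{-1/2},\kappa^{1/2}\}$, so those of $\nabla^2f$ lie in $\{\mu,L\}$.

Since $2(I+H)^{-1}-I=\gamma J_1$, we have
$$R_{\alpha f}(v)=z+\gamma J_1(v-z),\qquad R_{\alpha g}(v)=z+J_2(v-z).$$
Their composition is $T$. The fixed point $z$ is also the minimizer of $f+g$. $\square$

*Proof of Theorem 5.1(i).* From a starting point $p$, the method of Taylor & Drori (2023) uses $N$ gradients to produce $u$ with
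$$\|u-x^\star\|^2\le\frac{\|p-x^\star\|^2}{1+A_N/\kappa},\qquad A_N\ge N^2$$
(see their Theorem 3 and its proof). Apply Lemma 3.1 with $q^2/(1-q^2)=\kappa/N^2$. The condition in part (ii) becomes $N^2\ge\kappa/(ab)$. For $ab>1$, the condition in part (i) becomes $N\ge2\sqrt{\kappa ab}/(ab-1)$. The right side is at most $4\sqrt{\kappa/(ab)}$ when $ab\ge2$. $\square$

*Proof of Theorem 5.1(ii).* By symmetry, assume $a\le b$. By scaling $f$, assume $\mu=4/(\kappa-1)$ and $L=4+\mu$. Suppose the bound fails, which means
$$36\,ab\,\mu N^2<1.\tag{11}$$
We build two quadratics (Step 1), separate their minimizers (Step 2), and hide their difference (Step 3).

**Step 1:** Put $t=4Nb/a$ and $W=1/(\mu t)$. By (11), $W>9a^2N\ge N+1$. Give $\mathbb R^{N+1}$ the Euclidean norm $\|v\|^2=\sum_km_kv_k^2$, where $m_0=W-N\ge1$ and $m_1=\dots=m_N=1$. With $\tau_1=0$ and $\tau_2=1$, define
$$f_j(v)=\frac12\sum_{k=1}^N(v_{k-1}-v_k)^2+\frac{\tau_j}2v_N^2+\frac\mu2\|v\|^2-v_0.$$
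Since $\sum_k(v_{k-1}-v_k)^2+v_N^2\le4\|v\|^2$, both functions are $\mu$-strongly convex and $L$-smooth.

**Step 2:** Summing the optimality conditions shows that the minimizer $v=z_j$ of $f_j$ satisfies
$$v_{k-1}-v_k=\tau_jv_N+\mu\sum_{l\ge k}v_l\quad(1\le k\le N),\qquad\tau_jv_N+\mu\sum_{l\ge0}m_lv_l=1.$$
By backward induction, all coordinates have the sign of $v_N$. The last equation forces that sign to be positive. It follows that $0\le v_{k-1}-v_k\le1$ for each $k$.

For $j=1$, the weighted mean $\sum_lm_lv_l/W$ equals $t$, so every coordinate is at most $t+N$. For $j=2$, we have $v_N\le1$ and hence $v_k\le N+1-k$. The weighted mean is then at most $N+1\le t/2$. By Cauchy–Schwarz and (11),
$$\|z_1-z_2\|\ge\frac t2\sqrt W=\sqrt{\frac{Nb}{a\mu}}>6bN^{3/2}.$$

Take $x=(z_1)_0e_0$ and $y=(z_2)_0e_0$. Then
$$r(z_1)+r(z_2)\le a\sqrt N\,(t+N)+bN^{3/2}\le6bN^{3/2},$$
so (10) holds.

**Step 3:** Rescale coordinate $0$ so that the norm is the standard one. This preserves each $E_k$. For $1\le k\le N$ and $v\in E_{k-1}$, the two functions have the same value and the same gradient at $v$, and that gradient lies in $E_k$.

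Now choose $U$ as in Step 2 of the proof of Theorem 3.1, and use the quadratics
$$f_j^U(v)=f_j(U^\top v)+\frac\mu2\|v-UU^\top v\|^2.$$
They are $\mu$-strongly convex and $L$-smooth, with minimizers $Uz_j$. At the $k$th query they have a common value and gradient, determined by that query and $\varphi_0,\dots,\varphi_k$. The safeguard therefore returns the same point for both, and by (10) it violates (2) on one of them. $\square$
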